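# A short convergence proof for orthogonal subspace based iterative thresholding in joint sparsity recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Li and Lu bounded the error of OSNST+HT+$f$-FB, an algorithm that recovers jointly sparse signals by null space tuning, thresholding in an orthogonal subspace, and functional feedback. We derive their bound directly from the definitions, by one sum over the rows of the error. The proof needs neither auxiliary inner product lemmas nor the roots of a quadratic polynomial. It also gives smaller constants, and it lowers the order of the restricted isometry constants from $s+f(k)+f(k-1)$ to $s+f(k)$.

**Index Terms.** Joint sparsity, null space tuning, hard thresholding, feedback, restricted isometry.

## I. Introduction

The multiple measurement vector problem asks for a matrix $X\in\mathbb C^{N\times L}$ with at most $s$ nonzero rows, given
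$$Y=\Phi X+E,\tag{1}$$
where $\Phi\in\mathbb C^{M\times N}$ is known and $E\in\mathbb C^{M\times L}$ is noise.

The algorithm OSNST+HT+$f$-FB of Han, Li and Lu [1] joins two lines of work. One is thresholding followed by a least squares fit, as in hard thresholding pursuit (HTP) [2], [3], its simultaneous and graded versions [4], [5], and null space tuning with feedback [6]–[8]. The other is rank aware selection, which ranks indices using an orthonormal basis [9]. The main result of [1], its Theorem 9, is a geometric error bound. The proof there, like those in [7], [8] for $L=1$, follows Foucart's analysis of HTP. It establishes restricted inner product estimates, a selection lemma, and a feedback lemma that ends by solving a quadratic inequality.

This note gives a shorter proof. It keeps Foucart's two ideas: the normal equations control the selected rows, and wrongly selected rows control the missed ones [2], [3, Theorem 6.18]. Three changes remove most of the remaining work, and each also sharpens the bound.

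- The noise is taken out of the least squares fit before anything is estimated. The resulting inequality has no linear term, so there is no quadratic to solve.
- Each missed row is paired with one wrongly selected row. This replaces the comparison of two blocks, the cancellation of their common rows, and the separate expansion of the two sides.
- The projection onto $\ker\Phi$ is factored as $P=PP^*$. The identity $\|B\|_2^2=\|BB^*\|_2$ then does the work of the inner product lemmas.

Separating noise with a pseudoinverse is familiar from CoSaMP [10]; see also [11] for a treatment of least squares steps by projections. Comparisons of one true index with one false index are used to count iterations in [5] and [7, Lemma 5.1]. No result of these papers is assumed below.

Section II contains the whole proof. Section III examines the hypotheses and is not needed for it.

## II. The OSNST+HT+$f$-FB algorithm and its error bound

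### A. Notations

We write $A_J$ and $A_{(J)}$ for the columns and the rows of $A$ indexed by $J$, and $A_{i\cdot}$ for row $i$. The set $\operatorname{supp}(A)$ indexes the nonzero rows. The diagonal matrix $H_J$ has ones on $J$ and zeros elsewhere. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, so $\|AB\|_F\le\|A\|_2\|B\|_F$. The pseudoinverse of $A$ is $A^\dagger$.

As in [1], $\Phi$ has full row rank and $\operatorname{rank}(Y)=L$. Thus $\Phi^\dagger=\Phi^*(\Phi\Phi^*)^{-1}$, and $P=I-\Phi^\dagger\Phi$ is an orthogonal projection.

### B. Algorithm framework

Let $f$ be nondecreasing with values in $\{0,\dots,N\}$.

**Algorithm 1** (OSNST+HT+$f$-FB [1]). Start from $W^0=0$. For $k=1,2,\dots$:

1. Set $X^k=W^{k-1}+\Phi^\dagger(Y-\Phi W^{k-1})$.
2. Let the columns of $Q^k$ be an orthonormal basis of the range of $X^k$.
3. Let $T_k$ index the $f(k)$ largest values of $\|Q^k_{i\cdot}\|_2$, with ties broken arbitrarily.
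4. Set $W^k_{(T_k)}=X^k_{(T_k)}+(\Phi_{T_k}^*\Phi_{T_k})^{-1}\Phi_{T_k}^*\Phi_{T_k^c}X^k_{(T_k^c)}$ and $W^k_{(T_k^c)}=0$.

The stopping rule plays no part in the analysis. Step 1 gives $\Phi X^k=Y$. Hence $X^k$ has rank $L$, and step 4 reads $W^k_{(T_k)}=\Phi_{T_k}^\dagger Y$. With (1), steps 1 and 4 become
$$X^k-X=P(W^{k-1}-X)+\Phi^\dagger E,\qquad W^k=(\Phi H_{T_k})^\dagger Y.\tag{2}$$

### C. Convergence analysis

**Definition 1** ([12], [6], [1]). For a matrix $A$, let $\delta_t(A)=\max_{|J|\le t}\|I-A_J^*A_J\|_2$. Put
$$\gamma_t=\delta_t\big((\Phi\Phi^*)^{-1/2}\Phi\big),\qquad \theta_t=\delta_t\big((\Phi\Phi^*)^{-1}\Phi\big),\qquad \delta_t=\delta_t(\Phi).$$

If $|J|\le t$ and $\delta_t<1$, then $\Phi_J^*\Phi_J$ is invertible and
$$\|H_JP\|_2^2\le\gamma_t,\qquad \|H_J\Phi^\dagger\|_2^2\le1+\theta_t,\qquad \|(\Phi H_J)^\dagger\|_2^2\le\frac1{1-\delta_t}.\tag{3}$$
Indeed, for these three matrices $B$, the product $BB^*$ is respectively $I-A_J^*A_J$, $A_J^*A_J$ and $(A_J^*A_J)^{-1}$, padded with zeros. Here $A$ is the matrix defining $\gamma_t$, $\theta_t$ and $\delta_t$, in that order.

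**Definition 2.** Let $\alpha_k=\sigma_{\max}(X^k)/\sigma_{\min}(X^k)$, and let $\alpha$ be any upper bound for the $\alpha_k$.

In [1], $\alpha$ is the supremum of $\sigma_{\max}(Z)/\sigma_{\min}(Z)$ over all $Z$ with $\Phi Z=Y$. This is one such bound, since $\Phi X^k=Y$.

**Lemma 3.** *Let $X$ in (1) be $s$ row-sparse. If $f(k)\ge s$, $t\ge s+f(k)$ and $\delta_t<1$, then*
$$\|X-W^k\|_F\le\sqrt{\frac{1+\alpha_k^2}{1-\delta_t^2}}\Big(\gamma_t\|X-W^{k-1}\|_F+\sqrt{1+\theta_t}\,\|E\|_F\Big)+\frac{\|E\|_F}{\sqrt{1-\delta_t}}.$$

*Proof.* Put $S=\operatorname{supp}(X)$, $T=T_k$, $J=S\cup T$, and
$$D=X^k-X,\qquad V=X-(\Phi H_T)^\dagger\Phi X.$$
By (2), $X-W^k=V-(\Phi H_T)^\dagger E$. By (3), the last term has norm at most $\|E\|_F/\sqrt{1-\delta_t}$. It remains to bound $V$.

*Rows in $T$.* The least squares residual $\Phi V$ satisfies $H_T\Phi^*\Phi V=0$, and $V=H_JV$. So $H_TV=H_T(I-\Phi^*\Phi)H_JV$ has norm at most $\delta_t\|V\|_F$.

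*Rows outside $T$.* Here $V$ agrees with $X$, so only rows in $S\setminus T$ contribute. Since $|T|\ge|S|$, we can give each $i\in S\setminus T$ its own partner $j\in T\setminus S$. Write $X^k=Q^kR$, where the square matrix $R$ has the singular values of $X^k$. Because $j$ was selected, $i$ was not, and $X_{j\cdot}=0$,
$$\|X^k_{i\cdot}\|_2\le\sigma_{\max}(R)\|Q^k_{i\cdot}\|_2\le\sigma_{\max}(R)\|Q^k_{j\cdot}\|_2\le\alpha_k\|X^k_{j\cdot}\|_2=\alpha_k\|D_{j\cdot}\|_2.$$
As $V_{i\cdot}=X^k_{i\cdot}-D_{i\cdot}$, we get
$$\|V_{i\cdot}\|_2^2\le\big(\|D_{i\cdot}\|_2+\alpha_k\|D_{j\cdot}\|_2\big)^2\le(1+\alpha_k^2)\big(\|D_{i\cdot}\|_2^2+\|D_{j\cdot}\|_2^2\big).$$

The pairs $\{i,j\}$ are disjoint subsets of $J$, so summing over all rows gives
$$\|V\|_F^2\le\delta_t^2\|V\|_F^2+(1+\alpha_k^2)\|H_JD\|_F^2.\tag{4}$$
Finally, $K=\operatorname{supp}(W^{k-1}-X)$ has at most $t$ elements, and $H_JPH_K=(H_JP)(H_KP)^*$. Hence (2) and (3) give
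$$\|H_JD\|_F\le\gamma_t\|X-W^{k-1}\|_F+\sqrt{1+\theta_t}\,\|E\|_F.$$
Substituting this in (4) proves the lemma. ∎

**Theorem 4.** *Let $X$ in (1) be $s$ row-sparse, and let $f(1)\ge s$. For $k\ge1$, let $\ell=s+f(k)+f(k-1)$, or more generally let $\ell$ be any integer with $\ell\ge s+f(k)$. If $\delta_\ell<1$, then*
$$\|X-W^k\|_F\le\rho_\ell^k\|X-W^0\|_F+\kappa_\ell\,\frac{1-\rho_\ell^k}{1-\rho_\ell}\,\|E\|_F,\tag{5}$$
*where*
$$\rho_\ell=\sqrt{\frac{2\alpha^2\gamma_\ell^2}{1-\delta_\ell^2}},\qquad \kappa_\ell=\frac{\sqrt{1+\delta_\ell}}{1-\delta_\ell}+\sqrt{\frac{2\alpha^2(1+\theta_\ell)}{1-\delta_\ell^2}}.$$
*The quotient in (5) is read as $k$ when $\rho_\ell=1$.*

*Proof.* Lemma 3 applies with $t=\ell$ at every step $n\le k$. Since $1+\alpha_n^2\le2\alpha^2$ and $1/\sqrt{1-\delta_\ell}\le\sqrt{1+\delta_\ell}/(1-\delta_\ell)$, it gives
$$\|X-W^n\|_F\le\rho_\ell\|X-W^{n-1}\|_F+\kappa_\ell\|E\|_F.$$
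Iterating over $n=1,\dots,k$ yields (5). ∎

The case $\ell=s+f(k)+f(k-1)$ is Theorem 9 of [1]. Two of our hypotheses are implicit there. The condition $\delta_\ell<1$ is needed to define the constants. The condition $f(1)\ge s$ enters the proof in [1] through its Lemma 7, which is applied at every step and requires at least $s$ selected indices. Example 5 shows that it cannot be dropped. If $f$ first reaches $s$ at step $k_0+1$, the same iteration gives (5) for $k>k_0$, with $W^{k_0}$ in place of $W^0$ and exponents $k-k_0$.

Suppose now that $E=0$ and $s\le f(k)\le r$ for all $k\ge1$. Lemma 3 gives geometric convergence to $X$ whenever
$$(1+\alpha^2)\gamma_{s+r}^2+\delta_{s+r}^2<1.$$
For $L=1$ and $f\equiv s$ this reads $2\gamma_{2s}^2+\delta_{2s}^2<1$, whereas [7], [8] require $2\gamma_{3s}^2+\delta_{2s}^2<1$.

## III. Examples and a consequence

**Example 5** (the condition $f(1)\ge s$ is needed). Let the rows of $\Phi\in\mathbb R^{(N-1)\times N}$ be an orthonormal basis of the hyperplane orthogonal to the all-ones vector $\mathbf 1$. Then $\Phi\Phi^*=I$ and $I-\Phi^*\Phi=\mathbf 1\mathbf 1^*/N$, so $\delta_t=\gamma_t=t/N$ for $t\le N$.

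Take $N=10$, $L=1$, $X=e_1+e_2$, $E=0$ and $f(k)=k$. Then $s=2$ and $\alpha=1$. At $k=1$ we have $\ell=3$, and the right side of (5) is $6/\sqrt{91}<1$. But $W^1$ has at most one nonzero entry, so the left side is at least $1$.

**Example 6** (the choice of $\alpha$). Let $L\ge2$ and $N>M$. Choose $Z$ with $\Phi Z=Y$ and a nonzero $u\in\ker\Phi$. Every $Z_\lambda=Z+\lambda ue_1^*$ satisfies $\Phi Z_\lambda=Y$ and therefore has rank $L$. As $\lambda\to\infty$, we have $\sigma_{\max}(Z_\lambda)\to\infty$, while $\sigma_{\min}(Z_\lambda)\le\|Ze_2\|_2$. So the supremum used in [1] is infinite.

Definition 2 always allows a finite $\alpha$. By (2), each $X^k$ with $k\ge2$ is determined by the set $T_{k-1}$, so the $\alpha_k$ take finitely many values.

Without noise, $\alpha$ can be removed from the hypotheses altogether.

**Corollary 7.** *Let $X$ be $s$ row-sparse, $E=0$ and $f(1)\ge s$. If $\delta_t,\gamma_t\le2/5$ for $t=s+f(k)$, then*
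$$\|X-W^k\|_F\le0.9^k\sqrt L\,\|X\|_2.$$

*Proof.* Since $Y=\Phi X$ has rank $L$, we can write $X=UG$ with $U^*U=I$ and $G$ invertible. Then $\operatorname{supp}(U)=\operatorname{supp}(X)$ and $\|G\|_2=\|X\|_2$. Multiplying $Y$ and all iterates on the right by $G^{-1}$ preserves their ranges, so it gives a run of Algorithm 1 for $U$ with the same sets $T_n$. It therefore suffices to treat $X=U$, for which $\|X\|_F=\sqrt L$.

Let $v$ be a unit vector and $n\le k$. By (2), $X^nv=(I-P)Xv+PW^{n-1}v$, and the two terms are orthogonal. By (2) and (3),
$$\frac35\le1-\gamma_t\le\|(I-P)Xv\|_2^2\le1,\qquad \|PW^{n-1}v\|_2^2\le\gamma_t\frac{1+\delta_t}{1-\delta_t}\le\frac{14}{15}.$$
Thus $\alpha_n^2\le\frac{29}{15}\cdot\frac53=\frac{29}{9}$. The square of the contraction factor in Lemma 3 is then at most $\frac{38}{9}\cdot\frac{4}{21}=\frac{152}{189}<0.9^2$. ∎
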